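# A SHARP THRESHOLD FOR LEARNING A SHARED SUBGRAPH IN ARBITRARY HIDDEN SURROUNDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies $K$ Ising models that have the same parameters inside a known cluster of $m$ nodes and are arbitrary outside it. Each cluster node has total interaction at most $\beta$, including an allowance $b$ for edges that leave the cluster. The shared couplings have either sign and magnitude at least $\lambda\le\beta-b$. It is shown that the shared subgraph is recoverable from observations of the cluster alone, uniformly over this class, if and only if $\lambda>\log\cosh 2b$. Above the threshold, a polynomial-time decoder needs $O(\beta^2e^{4\beta}\Delta^{-2}\log m)$ samples in total, where $\Delta$ is the distance to the threshold, capped at one. Each graph may supply just one sample. The bound is optimal up to the factor $\beta^2$ when $\lambda\le1$, $\beta\ge8$, $m\ge64$, and at least $m/4$ nodes lie outside the cluster. At or below the threshold, even observing all $p$ nodes leaves $\Omega(\log p)$ samples per graph necessary, provided that the cluster is a fixed fraction of the nodes and $K\le p^a$ with $a<1$. Sharp thresholds are also obtained for node-dependent boundary strengths and, by exhaustive search, for Gaussian models with a common sparse precision block.

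***Index Terms*—** Graphical models, joint model selection, latent variables, sample complexity, interaction screening.

## 1. INTRODUCTION

Related networks often contain the same module in different surroundings. Sihag and Tajer [1] model this by graphs that agree inside a known cluster of nodes, and they give necessary conditions on the number of samples for learning two such graphs. The question behind their work is when samples from one graph can replace samples from another. Necessary conditions alone do not answer it.

The obstacle is that graphs with the same cluster do not induce the same distribution on it. Paths through the surroundings create dependence between non-adjacent cluster nodes, and they can cancel the dependence between adjacent ones. If the surroundings are unobserved, or if each graph supplies few samples, these paths cannot be learned and removed.

We determine exactly how much the surroundings can hide. Suppose that the edges leaving the cluster at node $u$ have total absolute weight at most $b_u$. The worst-case uncertainty in the coupling between $u$ and $v$ is then

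$$\tau_{uv}\triangleq\operatorname{artanh}(\tanh b_u\tanh b_v)=\frac12\log\frac{\cosh(b_u+b_v)}{\cosh(b_u-b_v)}.\tag{1}$$

This is the effect of a single hidden path of length two. Surroundings of any size, topology and temperature do no more harm, even if they change with every sample.

The main result is that the limit (1) is attained in polynomial time from logarithmically many samples. The exponent of $m$ in the running time does not depend on the degree, and no correlation decay is assumed. The decoder treats two nodes at a time and reads their coupling from the *optimal values* of convex programs, instead of from fitted coefficients.

### 1.1. Related Work

The sample complexity of structurally similar pairs is studied in [1–3]. Other multi-graph guarantees use a common sparsity pattern on all nodes [4, 5] or auxiliary models close to the target [6]. The closest model to ours is that of [7], where each sample has its own external field and the interactions are shared. The guarantees there depend on the metric entropy of the set of fields. Here the fields may range over an entire cube and are never estimated.

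Known methods for hidden variables impose structure on the hidden part. Examples are low rank with incoherence [8, 9], large girth with correlation decay [10], and ferromagnetic interactions [11]. Without such structure, learning the Markov blankets of the observed marginal is as hard as learning sparse parities with noise [11]. Our target is the set of direct edges among the observed nodes, and we restrict the hidden part only through the strength of the boundary. A single fully observed Ising model is treated in [12–16], and Section 4.1 compares those bounds with ours.

Several ingredients have earlier sources. The exponential loss is the interaction screening loss of [14], applied here to pairs. For two binary variables, formulas of the form (1) are classical in sensitivity analysis [17]. Our contribution is to attain (1) efficiently while adjusting for $m-2$ other variables with unknown structure. The product form of the bias parallels doubly robust estimation of odds ratios [18], and the exchange step below resembles multicalibration [19]. One converse hides a confounder at a random position, as in [20]. The Gaussian decoder uses sparse conditional variances, as in [21].

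## 2. GRAPH MODEL

Let $\mathcal G_1,\dots,\mathcal G_K$ be undirected graphs on $V=\{1,\dots,p\}$. Graph $\mathcal G_i$ carries a random vector $X=(X_1,\dots,X_p)$ that is Markov with respect to it. A known cluster $V_c\subseteq V$ has $m=\lfloor\zeta p\rfloor\ge2$ nodes, where $\zeta\in(0,1]$. We call $V\setminus V_c$ the *surroundings*.

Each graph supplies $n$ samples, and all $N\triangleq nK$ samples are independent. Under *cluster observation*, the decoder sees only the coordinates in $V_c$. Under *full observation*, it sees all coordinates. The letters $c$ and $C$ denote positive absolute constants.

## 3. PROBLEM FORMULATION

**Definition 1.** *The models share the cluster $V_c$ if every parameter that involves only nodes of $V_c$ is the same in all $K$ models. Their common edge set inside $V_c$ is denoted by $E_c$.*

For the equal-weight Ising models of [1], this is $\zeta$-similarity. For Gaussian models it is stronger, because weights are shared as well as edges.

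### 3.1. Ising Model

The distribution of graph $i$ on $\{-1,1\}^p$ is proportional to

$$\exp\Big(\sum_{u<v}J^i_{uv}x_ux_v+\sum_ug^i_ux_u\Big).$$

We drop the index $i$ from shared parameters. For $\lambda\ge0$, $\beta\ge1$ and $\mathbf b=(b_u)_{u\in V_c}$, the class $\mathcal I(\lambda,\beta,\mathbf b)$ consists of all $K$-tuples that share $V_c$ and satisfy, for every $u\in V_c$ and every $i$,

$$\sum_{w\notin V_c}|J^i_{uw}|\le b_u,\qquad |g_u|+\sum_{v\in V_c}|J_{uv}|+b_u\le\beta,\tag{2}$$

together with $|J_{uv}|\ge\lambda$ on $E_c$. The parameters inside the surroundings are unrestricted. We write $\mathcal I(\lambda,\beta,b)$ when every $b_u$ equals $b$. In that case $2\tau_{uv}=\log\cosh2b$.

### 3.2. Gaussian Model

Graph $i$ carries a centered Gaussian vector with precision matrix $\Theta^i$. For $d\ge1$ and $\lambda\in(0,1)$, the class $\mathcal N_d(\lambda,\rho)$ consists of all $K$-tuples that share $V_c$, in which $E_c$ has degree at most $d$, and

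$$\frac{|\Theta_{uv}|}{\sqrt{\Theta_{uu}\Theta_{vv}}}\ge\lambda\ \text{ on }E_c,\qquad \operatorname{Var}_i\Big(\sum_{w\notin V_c}\Theta^i_{uw}X_w\Big)\le\rho^2\Theta_{uu}\tag{3}$$

for every $u\in V_c$ and every $i$. Condition numbers are unrestricted.

### 3.3. Recovery Criteria

The goal is to recover the shared subgraph. For a decoder $\hat E_c$, define

$$\mathsf P^q\triangleq\sup\ \mathbb P\big[\,|E_c\,\triangle\,\hat E_c|\ge q\,\big],$$

where the supremum is over the class. The case $q=1$ is exact recovery, and larger $q$ gives approximate recovery. For Ising models we also consider entrywise estimation of $J$.

### 3.4. Comparison with Existing Works

The benefit of joint learning is assessed in [1] by comparing lower bounds for one and two graphs. We compare the sample complexities themselves. Let $n^*(K)$ be the least $n$ for which some decoder with full observation achieves $\mathsf P^1\le1/10$. The gain from $K$ graphs is $n^*(1)/n^*(K)$.

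## 4. MAIN RESULTS

### 4.1. Ising Models

We first describe the decoder, which we call *pair screening*. Fix an accuracy $\varepsilon\in(0,1]$ and distinct $u,v\in V_c$. Let $\hat{\mathbb E}$ denote the average over all $N$ samples. For $\sigma\in\{+1,-1\}$, define

$$\mathcal F\triangleq\Big\{\theta_0+\sum_{w\in V_c\setminus\{u,v\}}\theta_wx_w:\ \|\theta\|_1\le2\beta\Big\},\qquad \hat L_\sigma(f)\triangleq\hat{\mathbb E}\big[\mathbf 1\{X_uX_v=\sigma\}\,e^{-X_uf(X)}\big].$$

The decoder selects two functions $f_+,f_-$ and returns

$$\hat J_{uv}\triangleq\frac12\log\frac{\hat L_+(f_+)}{\hat L_-(f_-)},\tag{4}$$

or zero if either loss vanishes. It declares an edge when $|\hat J_{uv}|>\lambda/2$. The two functions are selected in one of two ways.

1. *Plain version.* Each $f_\sigma$ minimizes $\hat L_\sigma$ over $\mathcal F$ to within $\varepsilon e^{-2\beta}/8$.

2. *Exchange version.* Set $\eta=\varepsilon e^{-2\beta}/12$ and $f_+=f_-=0$. Repeat the following for at most $T=\lfloor1/\eta\rfloor+1$ rounds. For each $\sigma$ and each $z\in\{-1,0,1\}$, minimize $\hat L_\sigma$ over $zf_{-\sigma}+\mathcal F$ to within $\eta$. If one of these solutions $f$ has $\hat L_\sigma(f)\le\hat L_\sigma(f_\sigma)-3\eta$, replace that $f_\sigma$ by $f$ clipped to $[-2\beta,2\beta]$. Otherwise stop.

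Neither version uses $\mathbf b$, the surroundings, or the identity of the graph that produced a sample. Over all pairs, each takes $Nm^3\operatorname{poly}(e^\beta/\varepsilon)$ arithmetic operations and evaluations of elementary functions.

**Theorem 1** (Class $\mathcal I(\lambda,\beta,\mathbf b)$, sufficient condition)**.** *If $N\ge C\beta^2e^{16\beta}\varepsilon^{-4}\log(m/\delta)$, then with probability at least $1-\delta$ the exchange version satisfies*

$$|\hat J_{uv}-J_{uv}|\le\tau_{uv}+\varepsilon\qquad\text{for all distinct }u,v\in V_c.\tag{5}$$

*In particular, if*

$$\tanh(\lambda/2)>\max_{u\ne v}\ \tanh b_u\tanh b_v,\tag{6}$$

*then any $\varepsilon<\lambda/2-\max_{u\neq v}\tau_{uv}$ gives $\mathsf P^1\le\delta$.*

The next theorem shows that neither $\tau_{uv}$ nor condition (6) can be improved, whatever the computing power.

**Theorem 2** (Class $\mathcal I(\lambda,\beta,\mathbf b)$, necessary condition)**.**

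*(i) Let $\lambda=0$, $\beta\ge2\max_ub_u$ and $p>m$. Under cluster observation, for every $n$, $K$ and pair $u,v$, every estimator has $|\hat J_{uv}-J_{uv}|\ge\tau_{uv}$ with probability at least $1/2$ on some member of the class.*

*(ii) Let $\lambda>0$ and $\beta\ge\lambda+\max_ub_u$. Suppose that $k$ disjoint pairs in $V_c$ satisfy $\tanh(\lambda/2)\le\tanh b_u\tanh b_v$, where $1\le k\le(p-m)/2$. Under cluster observation, for every $n$ and $K$, every decoder has $\mathsf P^{\lceil k/8\rceil}\ge1/7$. The same holds under full observation if $K2^n\le(p-m)/16$.*

For a uniform boundary strength, we also obtain nearly matching bounds on the number of samples.

**Theorem 3** (Class $\mathcal I(\lambda,\beta,b)$, sample complexity)**.** *Let $\Delta\triangleq\lambda-\log\cosh2b$.*

*(i) The plain version satisfies (5) with probability at least $1-\delta$ if*

$$N\ge4800\,\beta^2e^{4\beta}\varepsilon^{-2}\log(4m^3/\delta).$$

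*If $\Delta>0$, the choice $\varepsilon=\min\{1,\Delta/3\}$ gives $\mathsf P^1\le\delta$.*

*(ii) Let $\Delta>0$, $\lambda\le1$, $\beta\ge8$ and $m\ge64$, and let either $b=0$ or $p\ge5m/4$. Under cluster observation, every decoder with $\mathsf P^1\le1/2$ needs*

$$N\ge c\,e^{4\beta}\Delta^{-2}\log m,$$

*even if all external fields are zero.*

The same threshold decides whether joint learning reduces the order of the sample complexity when all nodes are observed.

**Corollary 1** (Gain from joint learning)**.** *Fix $\zeta,a\in(0,1)$, $\lambda>0$, $b\ge0$ and $\beta\ge\max\{1,\lambda+b\}$. For the class $\mathcal I(\lambda,\beta,b)$, as $p\to\infty$ and uniformly over $K\le p^a$,*

$$n^*(K)\asymp\begin{cases}\lceil(\log p)/K\rceil,&\lambda>\log\cosh2b,\\ \log p,&\lambda\le\log\cosh2b.\end{cases}$$

*The implied constants depend on the fixed parameters.*

Three regimes illustrate these results.

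1. *Weak edges.* As $\lambda\to0$, the threshold is $b\sim\sqrt{\lambda/2}$. The hidden field at a node can therefore be far stronger than the edges being recovered. If all edges have weight $\lambda$ and each cluster node has at most $D$ outside neighbors, then $2D^2\lambda<1$ is sufficient, without the path restrictions of [1]. Our converses use unequal weights of both signs, so we do not claim sharpness within that subclass.

2. *Strong boundary.* For fixed $\zeta<1$ and $\lambda\le\log\cosh2b$, Theorem 2(ii) applies with $k$ proportional to $p$. The achievable edit distance under cluster observation thus jumps from zero to $\Omega(p)$ at the threshold.

3. *No surroundings.* Taking $b=0$, $K=1$ and $m=p$ gives ordinary structure learning. For $\lambda\le1$, the plain version needs $O(\beta^2e^{4\beta}\lambda^{-2}\log p)$ samples, regardless of the degree. The bound for logistic regression in [16], which sharpens [15], is $O(\beta^2e^{12\beta}\lambda^{-4}\log p)$. The bound in [14] is $\operatorname{poly}(d)\,e^{6dJ_{\max}}\lambda^{-2}\log p$ for degree $d$ and largest coupling $J_{\max}$. Theorem 3(ii) shows that the exponent $4\beta$ and the power $\lambda^{-2}$ are both optimal. Our running time, however, is cubic in $p$, whereas node-wise methods are nearly quadratic.

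### 4.2. Gaussian Models

Define

$$\Delta_{\mathcal N}\triangleq\log\frac{(1+\lambda)^2}{(1-\lambda)(1+2\rho^2)(1+\lambda+2\rho^2)}.$$

**Theorem 4** (Class $\mathcal N_d(\lambda,\rho)$)**.** *Consider cluster observation with $p>m$. If $\Delta_{\mathcal N}>0$, a decoder based on exhaustive search achieves $\mathsf P^1\le\delta$ whenever*

$$N\ge C\,\frac{d\log m+\log(1/\delta)}{\min\{1,\Delta_{\mathcal N}\}^2}.$$

*If $\Delta_{\mathcal N}\le0$, every decoder has $\mathsf P^1\ge1/2$ for all $n$ and $K$.*

As $\lambda\to0$, the threshold is $\rho\sim\sqrt{\lambda/2}$, in agreement with the Ising case.

## 5. PROOFS

### 5.1. The Pair Identity

Fix distinct $u,v\in V_c$ and write $J=J_{uv}$. Let $\mathbb E$ denote expectation when the graph index $i$ is uniform and $X$ is drawn from graph $i$. Thus $\mathbb E$ is the mean of $\hat{\mathbb E}$. By *the rest* we mean $i$ together with all coordinates except $X_u$ and $X_v$. Define

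$$y_u=g_u+\sum_{w\in V_c\setminus\{u,v\}}J_{uw}X_w,\qquad h_u=\sum_{w\notin V_c}J^i_{uw}X_w,$$

and define $y_v,h_v$ in the same way. Put $B_\sigma=(y_u+h_u)+\sigma(y_v+h_v)$. By (2),

$$|h_u|\le b_u,\qquad|h_v|\le b_v,\qquad|B_\sigma|\le2\beta-2|J|.$$

Also by (2), the functions $y_u+\sigma y_v$, $\pm2y_u$ and $\pm2y_v$ belong to $\mathcal F$.

For $x\in\{-1,1\}$,

$$\mathbb P[X_u=x,\ X_v=\sigma x\mid\text{rest}]=\frac{e^{\sigma J+xB_\sigma}}{Z},\qquad Z=\sum_{\sigma}2e^{\sigma J}\cosh B_\sigma\le4e^{2\beta-|J|}.\tag{7}$$

Let $Q$ be the law of the rest, reweighted by $1/Z$ and normalized. Let $A_\sigma=e^{\sigma J}\mathbb E[2/Z]$, and let $L_\sigma$ be the mean of $\hat L_\sigma$. For any function $f$ of the rest, summing over $x$ in (7) gives

$$L_\sigma(f)=A_\sigma\,\mathbb E_Q\cosh(B_\sigma-f),\qquad J=\frac12\log\frac{A_+}{A_-},\qquad A_\sigma\ge\frac{e^{-2\beta}}2.\tag{8}$$

The measure $Q$ is the same for both signs. Identity (8) explains the decoder: no function brings the loss below $A_\sigma$, while the function $y_u+\sigma y_v$ brings it to at most $A_\sigma\cosh(b_u+b_v)$.

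### 5.2. Proof of Theorem 1

**Lemma 1.** *Let $R$ and $H$ be random variables with $\mathbb E\cosh R=\cosh r$, where $r\ge0$, and $|H|\le t$. Then $\mathbb E\cosh(R+H)\le\cosh(r+t)$.*

*Proof.* Pointwise,

$$\cosh(R+H)\le\cosh(|R|+t)=\cosh R\,\cosh t+\sqrt{\cosh^2R-1}\ \sinh t.$$

The function $x\mapsto\sqrt{x^2-1}$ is concave on $[1,\infty)$, so Jensen's inequality gives the claim. ∎

*Step 1: uniform convergence.* Let $\mathcal H_0=\{0\}$ and $\mathcal F_j=\mathcal H_{j-1}+\mathcal F$, and let $\mathcal H_j$ consist of the clipped members of $\mathcal F_j$. These classes are symmetric, contain zero, and increase with $j$. Every function compared in rounds $1,\dots,T$ lies in $\mathcal F_T$.

For a fixed sample, let $\mathfrak R(\mathcal H)=\mathbb E_\epsilon\sup_{f\in\mathcal H}N^{-1}\sum_l\epsilon_lf(X^{(l)})$, with independent uniform signs $\epsilon_l$. We use three standard facts [22, Ch. 26]:

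- $\mathfrak R(\mathcal F)\le2\beta\sqrt{2\log(2m)/N}$.
- Composing with $M$-Lipschitz maps multiplies $\mathfrak R$ by at most $M$.
- For independent samples, the expected one-sided uniform deviation of a class is at most twice its expected $\mathfrak R$.

Clipping is $1$-Lipschitz and $\mathfrak R$ is additive over sums of classes, so $\mathfrak R(\mathcal F_T)\le T\,\mathfrak R(\mathcal F)$. Members of $\mathcal F_T$ are bounded by $4\beta$. On that range the loss is bounded by $e^{4\beta}$ and is $e^{4\beta}$-Lipschitz. McDiarmid's inequality and a union bound over pairs and signs give, with probability at least $1-\delta$,

$$\sup_{f\in\mathcal F_T}|\hat L_\sigma(f)-L_\sigma(f)|\le Ce^{4\beta}\beta T\sqrt{\frac{\log(m/\delta)}N}\le\eta.\tag{9}$$

The last inequality follows from the assumption on $N$. We work on this event.

*Step 2: termination.* Since $|B_\sigma|\le2\beta$, clipping cannot increase $L_\sigma$, by (8). Hence, by (9), each replacement lowers $L_\sigma(f_\sigma)$ by at least $\eta$. The sum $L_+(f_+)+L_-(f_-)$ starts at one and stays positive. The stopping rule is therefore met within $T$ rounds.

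At that point, every $f\in zf_{-\sigma}+\mathcal F$ has $\hat L_\sigma(f_\sigma)\le\hat L_\sigma(f)+4\eta$. Using (9) and $L_\sigma(f)\ge e^{-2\beta}/2$, we obtain

$$L_\sigma(f_\sigma)\le L_\sigma(f)+6\eta\le(1+\varepsilon)L_\sigma(f).\tag{10}$$

*Step 3: three comparisons.* Put $R_\sigma=B_\sigma-f_\sigma$, and define $r_\sigma\ge0$ by $\cosh r_\sigma=\mathbb E_Q\cosh R_\sigma$. We apply (10) to the following functions. The last two bounds in the table come from Lemma 1.

| $f$ | $B_\sigma-f$ | Upper bound on $\mathbb E_Q\cosh(B_\sigma-f)$ |
|---|---|---|
| $y_u+\sigma y_v$ | $h_u+\sigma h_v$ | $\cosh(b_u+b_v)$ |
| $f_{-\sigma}+2\sigma y_v$ | $R_{-\sigma}+2\sigma h_v$ | $\cosh(r_{-\sigma}+2b_v)$ |
| $-f_{-\sigma}+2y_u$ | $-R_{-\sigma}+2h_u$ | $\cosh(r_{-\sigma}+2b_u)$ |

With $\psi=\log\cosh$ and $b_*=\min\{b_u,b_v\}$, it follows that

$$\psi(r_\sigma)-\psi(r_{-\sigma})\le\varepsilon+\sup_{r\ge0}\Big[\psi\big(\min\{b_u+b_v,\ r+2b_*\}\big)-\psi(r)\Big].$$

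For $r\le|b_u-b_v|$, the bracket equals $\psi(r+2b_*)-\psi(r)$, which is nondecreasing because $\psi$ is convex. For larger $r$, it decreases. Its supremum is therefore $\psi(b_u+b_v)-\psi(b_u-b_v)=2\tau_{uv}$.

This holds for both signs, so (8) gives

$$\Big|\frac12\log\frac{L_+(f_+)}{L_-(f_-)}-J\Big|=\frac12\,|\psi(r_+)-\psi(r_-)|\le\tau_{uv}+\frac\varepsilon2.$$

By (8) and (9), each ratio $\hat L_\sigma(f_\sigma)/L_\sigma(f_\sigma)$ is within $\varepsilon/6$ of one. Replacing $L$ by $\hat L$ thus adds at most $\varepsilon/3$ to the error, which proves (5). Condition (6) says that $\max\tau_{uv}<\lambda/2$, so thresholding at $\lambda/2$ recovers $E_c$.

*Running time.* In both versions, each program minimizes a convex function on an $\ell_1$ ball. Along any chord, parametrized by $[0,1]$, its second derivative is at most $M=16\beta^2e^{4\beta}$. The Frank–Wolfe method then has error at most $2M/(t+2)$ after $t$ iterations [23], and each iteration costs $O(Nm)$. There are at most $6T$ programs per pair, which gives the stated cost. ∎

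### 5.3. Proof of Theorem 2

Attach an outside node $w$, called the *partner*, to $u$ and $v$ with couplings $(t_u,\pm t_v)$. Summing over $x_w$ gives

$$2\cosh(t_ux_u\pm t_vx_v)\ \propto\ \exp\big(\pm\operatorname{artanh}(\tanh t_u\tanh t_v)\,x_ux_v\big).\tag{11}$$

All parameters not mentioned below are zero.

(i) In one model, take $J_{uv}=-\tau_{uv}$ and partner couplings $(b_u,b_v)$. In the other, take $J_{uv}=\tau_{uv}$ and couplings $(b_u,-b_v)$. Both are admissible, since $\tau_{uv}\le\min\{b_u,b_v\}$. By (11), both make the cluster uniformly distributed. Every estimate is at distance at least $\tau_{uv}$ from one of the two values.

(ii) For each of the $k$ pairs, choose $t_u\in[0,b_u]$ and $t_v\in[0,b_v]$ with $\tanh t_u\tanh t_v=\tanh(\lambda/2)$. Draw an independent fair bit for each pair, common to all graphs.

- If the bit is $0$, set $J_{uv}=0$ and use partner couplings $(t_u,t_v)$.
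- If the bit is $1$, set $J_{uv}=\lambda$ and use partner couplings $(t_u,-t_v)$.

In each graph, independently, choose the $k$ distinct partners uniformly from the surroundings.

By (11), each pair has marginal law proportional to $e^{\lambda x_ux_v/2}$ for either bit. Under cluster observation, each bit is therefore decoded wrongly with probability $1/2$.

Under full observation, fix one pair and reveal the bits and partners of all other pairs. In each graph, the remaining partner is uniform among $M\ge(p-m)/2$ candidates. Only the pair and these candidates carry information about the bit.

Take as reference the law under which the pair has its common marginal and the candidates are independent fair signs. For either bit, the $n$ samples of one graph have likelihood ratio

$$\frac1M\sum_w\prod_{l=1}^n\big(1+\mu_lX^{(l)}_w\big),\qquad\mu_l=\tanh\big(t_uX_u^{(l)}\pm t_vX_v^{(l)}\big).$$

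Given the samples of the pair, the $M$ products are independent under the reference law. Each has mean one and second moment at most $2^n$. The $\chi^2$ divergence from the reference, and hence the Kullback–Leibler (KL) divergence, is at most $2^n/M$.

Over $K$ graphs, the KL divergence is at most $K2^n/M\le1/8$. By Pinsker's inequality, the law under each bit is within total variation $1/4$ of the reference. The two laws are then within $1/2$ of each other, and the bit is decoded wrongly with probability at least $1/4$.

In both observation models, the number $D\le k$ of wrongly decoded pairs satisfies

$$\frac k4\le\mathbb ED\le\frac k8+\frac{7k}8\,\mathbb P[D\ge k/8].$$

Hence $\mathbb P[D\ge\lceil k/8\rceil]\ge1/7$ on average over the construction, and so for some member of the class. ∎

### 5.4. Proof of Theorem 3

(i) Fix a pair and a sign. We bound $\hat L_\sigma(f_\sigma)$ from both sides.

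*Upper bound.* Let $f^*=y_u+\sigma y_v$. By (8), $A_\sigma\le L_\sigma(f^*)\le A_\sigma\cosh2b$. The summands of $\hat L_\sigma(f^*)$ lie in $[0,e^{2\beta}]$. The multiplicative Chernoff bound gives $\hat L_\sigma(f^*)\le(1+\varepsilon/4)L_\sigma(f^*)$, except with probability $\exp(-N\varepsilon^2e^{-4\beta}/96)$. The optimization error is at most $\varepsilon A_\sigma/4$, so

$$\hat L_\sigma(f_\sigma)\le(1+\varepsilon/2)A_\sigma\cosh2b.\tag{12}$$

*Lower bound.* We linearize the loss at the true field $B_\sigma$, although the decoder cannot observe it. Let $W=\mathbf 1\{X_uX_v=\sigma\}e^{-X_uB_\sigma}$. By (7),

$$\mathbb EW=A_\sigma,\qquad\mathbb E[WX_u\mid\text{rest}]=0,\qquad\mathbb E[W^2\mid\text{rest}]=\mathbb P[X_uX_v=\sigma\mid\text{rest}]\le1.$$

Also $0\le W\le e^{2\beta}$. The inequality $e^{-x}\ge1-x$ gives, for every $f$,

$$\hat L_\sigma(f)\ge\hat{\mathbb E}W+\hat{\mathbb E}[WX_uB_\sigma]-\hat{\mathbb E}[WX_uf].\tag{13}$$

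Put $t=\varepsilon e^{-2\beta}/(40\beta)$. Consider $\hat{\mathbb E}W-A_\sigma$ and the $m$ averages $\hat{\mathbb E}[WX_u\phi]$, where $\phi$ is $1$, $B_\sigma/(2\beta)$, or $X_w$ with $w\in V_c\setminus\{u,v\}$. Each is an average of independent centered variables that have variance at most one and are bounded by $e^{2\beta}$. By Bernstein's inequality, each exceeds $t$ in absolute value with probability at most

$$2\exp\Big(-\frac{Nt^2}{2+2e^{2\beta}t/3}\Big)\le2e^{-Nt^2/3}.$$

If none does, then (13) yields, for all $f\in\mathcal F$,

$$\hat L_\sigma(f)\ge A_\sigma-(1+4\beta)t\ge(1-\varepsilon/4)A_\sigma.\tag{14}$$

Over all pairs and signs, the total failure probability is at most $4m^3e^{-Nt^2/3}\le\delta$. Combining (8), (12) and (14),

$$|\hat J_{uv}-J_{uv}|\le\frac12\log\cosh2b+\frac12\log\frac{1+\varepsilon/2}{1-\varepsilon/4}\le\tau_{uv}+\varepsilon.$$

If $\varepsilon\le\Delta/3$, the right side is less than $\lambda/2$.

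(ii) Write $\tau=\frac12\log\cosh2b$. Since $2\tau<\lambda\le1$, we have $b<1$. Put $S=\beta-7$, and form $k=\lfloor m/4\rfloor\ge16$ disjoint blocks $\{u,u',v,v'\}$ in the cluster. On one block, consider the laws proportional to $e^{H_0}$ and $e^{H_1}$, where

$$H_0=S(x_ux_{u'}+x_vx_{v'})+\tau x_ux_v+2\lambda(x_ux_{v'}+x_{u'}x_v+x_{u'}x_{v'}),$$

$$H_1=H_0+\Delta\phi,\qquad\phi=(x_u-x_{u'})(x_v-x_{v'}).$$

By (11), $H_0$ is realized with no edge $uv$ and partner couplings $(b,b)$. In $H_1$, the coefficient of $x_ux_v$ is $\tau+\Delta=\lambda-\tau$. It is realized with $J_{uv}=\lambda$ and partner couplings $(b,-b)$. No partner is needed if $b=0$. The other three cross couplings lie in $[\lambda,3\lambda]$, so both blocks are admissible.

The variable $\phi\in\{0,\pm4\}$ is nonzero only when both edges of weight $S$ are violated. For $t\in[0,\Delta]$, the terms of $H_0+t\phi$ that do not involve $S$ total at most $11$ in absolute value. Under the corresponding law $P_t$, we therefore have $P_t(\phi\ne0)\le e^{22-4S}$. Consequently,

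$$\mathrm{KL}(P_\Delta\|P_0)=\int_0^\Delta t\operatorname{Var}_{P_t}(\phi)\,dt\le8\Delta^2e^{22-4S}=C\Delta^2e^{-4\beta}.$$

Let all graphs be equal. Under hypothesis $j$, block $j$ uses $H_1$ and every other block uses $H_0$. The $k$ hypotheses have distinct shared edge sets. Comparing each with the model that uses $H_0$ everywhere bounds the mutual information between a uniform $j$ and the data by $CN\Delta^2e^{-4\beta}$. Fano's inequality then requires

$$CN\Delta^2e^{-4\beta}\ge\tfrac12\log k-\log2\ge\tfrac18\log m.\qquad∎$$

### 5.5. Proof of Corollary 1

Above the threshold, Theorem 3(i) gives the upper bound. For the lower bound, let all graphs consist of the same single edge of weight $\lambda$, placed on one of $\lfloor m/2\rfloor$ disjoint cluster pairs. Each such model has KL divergence at most $\lambda^2$ from the uniform law. Fano's inequality gives $nK\ge c\lambda^{-2}\log m$ for large $m$.

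At or below the threshold, Theorem 2(ii) with $k=1$ gives

$$n^*(K)>\log_2\frac{p-m}{16K}\ge(1-a)\log_2p-O(1).$$

For the upper bound, run the plain version on the first graph alone, and let $\mathcal F$ use all $p-2$ other nodes. The fields $h_u,h_v$ are then absorbed into $y_u,y_v$. The proof of Theorem 3(i) uses (2) only at $u$ and $v$, so it applies with $b=0$ and with $p$ in place of $m$. Hence $O(\log p)$ samples suffice. ∎

### 5.6. Proof of Theorem 4

Write $s=2\rho^2$.

*Sufficiency.* Fix a pair and put $Y=(X_u,X_v)^{\mathsf T}$. For $z\in\mathbb R^2$, define

$$\hat q(z)=\min_{S\subseteq V_c\setminus\{u,v\},\ |S|\le2d}\ \min_\theta\ \hat{\mathbb E}\big(z^{\mathsf T}Y-\theta^{\mathsf T}X_S\big)^2,\qquad \Gamma=\sup_{z\ne0}\frac{\hat q(z_1,-z_2)}{\hat q(z_1,z_2)}.$$

Declare an edge when $\Gamma>(1+s)e^{\Delta_{\mathcal N}/2}$. Rescaling $X_u$ and $X_v$ leaves $\Gamma$ unchanged. We may thus assume that the block $P$ of $\Theta$ on $\{u,v\}$ has unit diagonal. Let $\mu$ be its off-diagonal entry, and set $\varepsilon=\min\{1,\Delta_{\mathcal N}\}/5$.

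We claim that, with probability at least $1-\delta$, for all pairs and all $z$,

$$(1-\varepsilon)\,z^{\mathsf T}P^{-1}z\le\hat q(z)\le(1+\varepsilon)\,z^{\mathsf T}(P^{-1}+sP^{-2})z.\tag{15}$$

We use a standard consequence of Bernstein's inequality and a net argument [24]. For $N'$ independent centered Gaussian vectors in $\mathbb R^2$ with covariances at most $I$, the empirical second-moment matrix is within $\varepsilon/2$ of its mean in operator norm, except with probability $Ce^{-c\varepsilon^2N'}$.

In every graph, $\xi=P^{-1}(\Theta^iX)_{\{u,v\}}$ is centered Gaussian with covariance $P^{-1}$, and it is independent of the coordinates outside $\{u,v\}$. Moreover,

$$Y=\xi-P^{-1}\Theta_{\{u,v\},S^*}X_{S^*}-P^{-1}h.$$

Here $S^*$ is the set of other cluster neighbors of $u$ and $v$, and $h$ is the vector of the two outside sums in (3). The covariance of $h$ has trace at most $s$. Hence $\xi-P^{-1}h$ has covariance at most $P^{-1}+sP^{-2}$. Choosing $S=S^*$ and whitening by this matrix gives the upper bound in (15).

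For the lower bound, fix $S$ and condition on all coordinates outside the pair, in all samples. Choose a subspace of $\mathbb R^N$ of dimension $N'=N-2d-2$ that is orthogonal to the data columns of $X_S$ and of $Y-\xi$. Projecting any residual onto it leaves only the projection of $z^{\mathsf T}\xi$. In an orthonormal basis, the projected $\xi$ consists of $N'$ independent centered Gaussian vectors with covariance $P^{-1}$. Since $N'\ge(1-\varepsilon/2)N$, the lower bound follows for this $S$. A union bound over at most $m^{2d+2}$ choices of pair and set proves (15).

Let $\kappa=(1+\varepsilon)/(1-\varepsilon)$, so that $\kappa<e^{\Delta_{\mathcal N}/2}$. If $\mu=0$, then (15) gives $\Gamma\le\kappa(1+s)$. If $|\mu|\ge\lambda$, evaluating (15) at the eigenvectors $(1,\pm1)$ of $P$ gives

$$\Gamma\ge\frac{(1+|\mu|)^2}{\kappa(1-|\mu|)(1+|\mu|+s)}\ge\kappa^{-1}(1+s)e^{\Delta_{\mathcal N}},$$

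because the middle expression increases with $|\mu|$. The decision is correct in both cases.

*Necessity.* Decrease $\rho$, if needed, until $\Delta_{\mathcal N}=0$. This only shrinks the class. Let an outside variable $X_w$ be standard normal. Given $X_w$, let $Y$ be Gaussian with mean $-P^{-1}tX_w$ and covariance $P^{-1}$, for a vector $t\in\mathbb R^2$. All other nodes are isolated standard normals. The joint precision matrix has block $P$ on the pair and couplings $t$ to $w$, and

$$\operatorname{Cov}(Y)=P^{-1}+P^{-1}tt^{\mathsf T}P^{-1}.$$

Put $\nu=(1+\lambda+s)/(1+\lambda)^2$, and compare two models.

- Let $P$ have unit diagonal and off-diagonal entry $\lambda$, and let $t=\rho(1,1)^{\mathsf T}$. Then $\operatorname{Cov}(Y)$ has eigenvalues $\nu$ and $1/(1-\lambda)$ along $(1,1)$ and $(1,-1)$.
- Let $P=I/\nu$ and $t=\rho\nu^{-1/2}(1,-1)^{\mathsf T}$. Then the eigenvalues along the same directions are $\nu$ and $\nu(1+s)$.

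Both satisfy (3), and only the first contains the edge. The condition $\Delta_{\mathcal N}=0$ says exactly that $\nu(1+s)=1/(1-\lambda)$. The two cluster distributions therefore coincide, and $\mathsf P^1\ge1/2$. ∎

## 6. CONCLUSION

For Ising models with a shared cluster and couplings of either sign, the inequality $\tanh(\lambda/2)>\max_{u\ne v}\tanh b_u\tanh b_v$ decides whether the shared subgraph can be learned without observing its surroundings. Pair screening reaches this limit in polynomial time. For a uniform boundary strength and $K\le p^a$ with $a<1$, the same inequality decides whether additional fully observed graphs reduce the order of the per-graph sample complexity.

Three questions remain open here: whether the factor $\beta^2$ in Theorem 3 can be removed, whether the rate $\varepsilon^{-4}$ is necessary for unequal boundary strengths, and where the threshold lies for equal-weight ferromagnets.
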